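# Optimal Rates of Asynchronous Proximal Methods without Variance Reduction for Nonconvex Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the $O(1/\sqrt K)$ rate of asynchronous proximal stochastic gradient descent (Asyn-ProxSGD) with a constant batch size can be improved on nonconvex finite sums with a convex regularizer. We let a scheduler that knows the problem choose all samples, weights, delays and step sizes. It may also run any number of proximal steps in parallel and average their results. Without a regularizer, this freedom gives the rate $1/K$. With a regularizer, we prove that it gives no worst-case improvement. If each step uses at most $N$ of the $n>N$ samples, finding an $\epsilon$-stationary point takes
$$\Theta\Big(\frac{L\Delta}{\epsilon^2}+\frac{n-N}{N(n-1)}\cdot\frac{L\Delta\sigma^2}{\epsilon^4}\Big)$$
rounds, which uniformly random batches already achieve. We also determine the best rate for every $\ell_p$ penalty. It is $K^{-2/3}$ for $p=1$, $K^{-4/7}$ for $p=2$, and $K^{-1/2}$ for every other $p\in[1,\infty]$. Asyn-ProxSGD attains all of these rates.

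## 1 Introduction

Large regularized models are often trained on a parameter server. Workers send possibly stale gradients of a few samples, and the server takes a proximal step for each batch it receives. The server keeps no table of gradients and never computes a full gradient. It is natural to ask what this simplicity costs.

We consider the problem
$$\min_{x\in\mathbb R^d}\ \Psi(x):=f(x)+h(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where each $f_i$ is smooth and possibly nonconvex, and $h$ is convex and possibly nonsmooth.

Zhu, Niu and Li (2018) proposed Asyn-ProxSGD for (1). They argued that, with a constant batch size and no variance reduction, it matches the $O(1/\sqrt K)$ rate of asynchronous SGD after $K$ updates. Their stationarity measure needs a correction (Section 4.1). In the corrected measure, the rate was proved by Davis and Drusvyatskiy (2019) without delays and by Xu et al. (2022) with delays.

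When $h=0$, this rate is only a consequence of sampling with replacement. Visiting the samples in epochs gives $K^{-2/3}$ (Mishchenko et al., 2020). Well-chosen delays give $K^{-1}$, because gradients read at one common iterate add up to a full gradient step. One might expect Asyn-ProxSGD to profit from a good schedule in the same way. We determine exactly how much it can.

Our contributions are as follows:

- **A lower bound for all schedules.** No choice of samples, weights, delays, step sizes or model averaging improves on $K^{-1/2}$. This holds even for $n=2$, and even if each batch omits only one sample. The bound is tight in all parameters.
- **The optimal rate for every $\ell_p$ penalty.** Exactly two exponents admit an improvement: the lasso ($p=1$) and the group lasso ($p=2$). Neither reaches the unregularized rate.
- **Matching upper bounds.** Asyn-ProxSGD with a constant step size attains these rates, with delays that may grow polynomially in $K$.

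## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $x_I$ for the restriction of $x$ to a set $I$ of coordinates, $e_i$ for the standard basis vectors, and $\mathbf 1$ for the all-ones vector. Throughout, $1\le N<n$.

### 2.1 Proximal Gradient Steps

**Definition 1 (Proximal operator and gradient mapping).** For $\gamma>0$, let
$$\operatorname{prox}_{\gamma h}(x)=\arg\min_z\Big\{h(z)+\frac{\|z-x\|^2}{2\gamma}\Big\},\qquad P_\gamma(x)=\frac{x-\operatorname{prox}_{\gamma h}(x-\gamma\nabla f(x))}{\gamma}.$$

The proximal operator is nonexpansive, and $\|P_\gamma(x)\|$ is nonincreasing in $\gamma$ (Beck, 2017, Theorems 6.42 and 10.9).

### 2.2 Asynchronous Proximal SGD

Seen from the server, Asyn-ProxSGD performs
$$x^{k+1}=\operatorname{prox}_{\eta_kh}\Big(x^k-\frac{\eta_k}N\sum_{l=1}^N\nabla f_{i(k,l)}\big(x^{k-\tau(k,l)}\big)\Big),\qquad k=0,1,\dots,\tag{2}$$
with sample indices $i(k,l)$ and delays $0\le\tau(k,l)\le k$.

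We say that it uses *random batches* if the batches are independent uniform $N$-subsets of $\{1,\dots,n\}$. It uses an *epoch order* if the indices, in the order in which the server applies them, form a concatenation of permutations of $\{1,\dots,n\}$.

## 3 Proximal Methods with Arbitrary Schedules

Our lower bounds concern the set of all points that any schedule can produce.

**Definition 2 (Reachable set).** Let $X_0=\{x^0\}$. Let $X_{k+1}$ be the convex hull of $X_k$ and of all points
$$\operatorname{prox}_{\eta h}\Big(x-\eta\sum_l\pi_l\nabla f_{i_l}(z_l)\Big).\tag{3}$$
Here $x$ and all $z_l$ belong to $X_k$, the step size $\eta>0$ is arbitrary, $\pi$ is a finite probability vector, and the indices $i_l$ take at most $N$ distinct values.

Every run of (2) satisfies $x^k\in X_k$, however its samples, delays and step sizes are chosen. The definition also covers iterate averaging, extragradient steps, the accelerated method of Ghadimi and Lan (2016), and local proximal steps on any number of workers followed by model averaging. One round is one layer of parallel proximal steps.

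The definition excludes methods that carry gradient information across proximal steps in a separate variable, or that extrapolate iterates. Examples are variance reduction, gradient or heavy-ball momentum, and dual averaging.

## 4 Complexity Analysis

### 4.1 Assumptions and Metrics

**Assumption 1 (Lipschitz gradients).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Bounded variance).** For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 3 (Initial gap).** The function $h$ is proper, closed and convex, and $\Psi(x^0)-\inf\Psi\le\Delta$.

The average gradient of a random batch then has variance at most
$$\sigma_N^2:=\frac{n-N}{N(n-1)}\,\sigma^2 .$$

We write $P=P_{1/L}$ and call $x$ *$\epsilon$-stationary* if $\|P(x)\|\le\epsilon$. For an instance, consider the least $K$ such that $X_K$ contains an $\epsilon$-stationary point. For a class $\mathcal H$ of regularizers, $K_{\mathcal H}(\epsilon)$ is the supremum of this number over all instances, of any dimension, that satisfy Assumptions 1–3 with $h\in\mathcal H$.

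Zhu et al. (2018) measure $P_\eta$ at the algorithm's own step size $\eta$. Their Corollary 1 fails in that measure. Take $f_1(x)=3x$, $f_2(x)=-x$, $h$ the indicator of $[0,\infty)$, $x^0=1$, $N=1$ and $\eta\le1$. Then $P_\eta(x)=\min\{1,x/\eta\}$ for $x\ge0$. Every step that uses $f_2$ ends at a point $x\ge\eta$, so $\mathbb E|P_\eta(x^k)|^2\ge1/2$ for all $k$.

The cause is that their descent lemma drops the inner product of the noise with the next iterate, which does not have mean zero. Gao et al. (2024) exhibit a similar noise floor. We therefore use $P$. By monotonicity, our lower bounds also hold for $P_\eta$ with any $\eta\le1/L$.

### 4.2 Theoretical Results

**Theorem 1.** Let $\mathcal H$ be the class of all proper closed convex functions. There is an absolute constant $c>0$ such that, whenever $\epsilon^2\le cL\Delta$,
$$K_{\mathcal H}(\epsilon)=\Theta\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma_N^2}{\epsilon^4}\Big),$$
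with absolute implied constants. In the hard instance, $h$ is the indicator of $2n$ linear inequalities and every $f_i-f$ is linear.

The constraints in this instance depend on $\epsilon$. We next consider standard penalties with a fixed weight. Let $\mathcal H_p$ consist of the functions $h(x)=\lambda\|x_I\|_p$, where $I$ is any set of coordinates.

**Theorem 2.** Fix $n$, $N$, $p\in[1,\infty]$ and $L,\Delta,\sigma,\lambda>0$. For all sufficiently small $\epsilon$, up to factors that depend only on $n$ and $p$,
$$K_{\mathcal H_p}(\epsilon)\asymp L\Delta\cdot\begin{cases}\sigma\,\epsilon^{-3},&p=1,\\ \sigma^2\,\epsilon^{-4},&1<p<2,\\ \sigma\sqrt\lambda\;\epsilon^{-7/2},&p=2,\\ \sigma\min\{\sigma,\lambda\}\,\epsilon^{-4},&2<p\le\infty.\end{cases}$$

The upper bounds in both theorems are attained by (2).

**Theorem 3.** Suppose that the delays in (2) are fixed in advance and are at most $T$. Let $J\ge\max\{T,1\}$ be an integer, let $\eta_k=1/(100LJ)$, and let $K$ be a multiple of $J$. Then, for an absolute constant $C$,
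$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|P(x^k)\|^2\le C\Big(\frac{L\Delta J}K+\mathcal E\Big).$$
With $\nu=n\sigma/N$, the term $\mathcal E$ is as follows.

- **(a)** For random batches and any $h$: $\mathcal E=\sigma_N^2/J$.
- **(b)** For an epoch order and coordinatewise separable $h$: $\mathcal E=\nu^2/J^2$.
- **(c)** For an epoch order and $h=\sum_I\lambda_I\|x_I\|$, with disjoint groups and $\sum_I\lambda_I^2\le\lambda^2$: $\mathcal E=\nu^2/J^2+(\lambda\nu^2/J^2)^{2/3}$.
- **(d)** For an epoch order and $\lambda$-Lipschitz $h$: $\mathcal E=\nu^2/J^2+\lambda\nu/J$.

**Corollary 1.** With all other parameters fixed, the worst-case value of $\inf_{x\in X_K}\|P(x)\|^2$ has the following order as $K\to\infty$.

| Regularizer | Optimal rate | Attained by (2) with |
|---|---|---|
| $h=0$ | $K^{-1}$ | cyclic order, chosen delays below $n$ |
| $\ell_1$ | $K^{-2/3}$ | any epoch order, $T\le K^{1/3}$ |
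| $\ell_2$ | $K^{-4/7}$ | any epoch order, $T\le K^{3/7}$ |
| $\ell_p$ with $p\notin\{1,2\}$, or general $h$ | $K^{-1/2}$ | random batches, $T\le K^{1/2}$ |

**Remark 1 (Comparison with asynchronous SGD).** The rates of the smooth and proximal methods agree under random sampling. Once schedules are optimized, they differ polynomially for every $\ell_p$ penalty.

**Remark 2 (Speedup in the number of workers).** Theorem 1 depends on the workers only through $N$. Summing gradients *before* the proximal step reduces its leading term by the factor $\sigma^2/\sigma_N^2\ge N$. Averaging models *after* their proximal steps gives no further worst-case speedup beyond a constant, even with unlimited workers and free communication.

**Remark 3 (Comparison with variance reduction).** For fixed $n$, variance-reduced proximal methods need $O(\epsilon^{-2})$ steps (Reddi et al., 2016). No tuning of the plain method can replace them.

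## 5 Hard Instances

The variable is $x=(v,y)\in\mathbb R^{d_0}\times\mathbb R^D$, and $x^0=0$. The coordinates of $y$ must be activated one at a time, and the next one can be activated only when $v$ is near the origin. The regularizer and the differences between samples act only on $v$.

An incomplete batch pushes $v$ sideways, and the proximal operator turns a long sideways push into motion away from the origin. This forces the method to take many short steps. The geometry of $h$ decides how short they must be.

**The smooth part.** We start from the chain of Carmon et al. (2020). Let $\psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$ and $\psi(t)=0$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$. With the convention $y_0=1$, put
$$c_j(y)=\psi(-y_{j-1})\Phi(-y_j)-\psi(y_{j-1})\Phi(y_j),\qquad j=1,\dots,D.$$

Fix smooth functions $\chi_0,\chi_1:\mathbb R\to[0,1]$. We require $\chi_0(0)=1$ and $\chi_0=0$ on $[1/16,\infty)$. We require $\chi_1=0$ on $(-\infty,1]$ and $\chi_1=1$ on $[2,\infty)$. Define
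$$Q(y)=\sum_{j=1}^D\chi_0(y_j^2+\dots+y_D^2)\,c_j(y),$$
$$\phi(v,y)=\sum_{j=1}^Dc_j(y)-\chi_1(\|v\|)\,Q(y)+C_0\sqrt{1+\|v\|^2}.$$
The middle term switches off the foremost link of the chain when $\|v\|\ge2$. Lemma 1 fixes $C_0$ and a second absolute constant $G$.

**The regularized part.** A *gadget* consists of:

- a closed convex function $\bar h$ on $\mathbb R^{d_0}$ and a vector $q$ such that $H:=\bar h-\langle q,\cdot\rangle$ satisfies $H\ge0=H(0)$;
- a subspace $E$ that every $\operatorname{prox}_{\eta H}$ maps into itself;
- a linear isometry $U$ from $\mathbb R^n$ into $E$.

Put $\bar\sigma=\sigma/(2\epsilon)$ and $\bar\lambda=\lambda/(2\epsilon)$. The normalized instance has regularizer $\bar h(v)$ and samples
$$\bar f_i(v,y)=\phi(v,y)-\big\langle q+\bar\sigma U(e_i-\mathbf 1/n),\,v\big\rangle .$$

If all points involved have their $v$-part in $E$, a step (3) acts on $v$ as
$$v^+=\operatorname{prox}_{\eta H}\big(v+\eta(\zeta-b)\big),\qquad\zeta=\bar\sigma U(\pi-\mathbf 1/n).\tag{4}$$
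Here $\pi\in\mathbb R^n$ collects the weights of the samples, so it is a probability vector with at most $N$ nonzero entries. The vector $b$ is an average of values of $\nabla_v\phi$, so $b\in E$ and $\|b\|\le G$ by Lemma 1.

**Definition 3 (Barrier).** A *barrier with leak $\rho>0$* is a concave function $V:E\to[-\infty,\infty)$ with $V(0)=0$ and $V(v)\le\|v\|$, such that every step (4) from a point with $V(v)\ge0$ satisfies
$$(1+\rho)\,V(v^+)\ge V(v)+8G\eta .\tag{5}$$

We show that a barrier forces $\Omega(1/\rho)$ rounds for each coordinate of $y$. Its concavity is what makes the argument survive averaging.

## 6 Related Work

Ghadimi, Lan and Zhang (2016) analyzed nonconvex proximal SGD with large batches. Davis and Drusvyatskiy (2019) treated constant batches, and Theorem 3(a) with $T=0$ is their bound. Xu et al. (2022) allow delays of order $K^{1/4}$, assuming smoothness only of $f$.

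Lower bounds of order $\epsilon^{-4}$ are known for SGD (Drori and Shamir, 2020) and for general stochastic first-order methods (Arjevani et al., 2023). They rely on random noise that the method cannot choose, and they have $h=0$. Such instances cannot be hard in our model, where $h=0$ permits $O(\epsilon^{-2})$ rounds. We borrow the chain of Carmon et al. (2020) and, in $Q$, the cutoff on tail norms used by Arjevani et al.

Safran and Shamir (2020) and Cha et al. (2023) prove lower bounds for sample orders. The latter cover arbitrary permutations, for unregularized problems with a constant step size.

The closest work on regularized problems is that of Mishchenko et al. (2022). They observed that an epoch with a proximal step after every sample does not reproduce a full proximal gradient step, but they derived no rate obstruction. They moved the proximal step to the end of the epoch, and Li (2026) proves a lower bound for that variant. Qiu et al. (2023) obtain the rate $K^{-2/3}$ by keeping an auxiliary variable. Theorem 1 shows that some departure of this kind is necessary. Yuan et al. (2021) noted that averaging models after proximal steps harms sparsity; Remark 2 gives a cost in complexity.

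Slow motion in a thin cone is familiar from alternating projections. Cases (b) and (d) of Lemma 6 are discrete analogues of classical stability estimates for reflected paths (Tanaka, 1979; Krejčí and Vladimirov, 2001). To our knowledge, the barrier argument, the lower bounds of Theorems 1 and 2, and the exponent $4/7$ are new.

## 7 Concluding Remarks

For general regularizers, no scheduling or averaging improves the $K^{-1/2}$ rate of Asyn-ProxSGD. Among $\ell_p$ penalties, only $\ell_1$ and $\ell_2$ allow a faster rate.

These are worst-case statements, and the dimension of the hard instances grows as $\epsilon\to0$. Theorem 2 uses a penalty on a block of coordinates, and it does not determine the dependence on $n$ and $N$.

## A Auxiliary Lemmas

We write $\partial_j$ for $\partial/\partial y_j$.

**Lemma 1.** There are absolute constants $C_0$ and $G\ge1$ with the following properties.

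1. $\nabla\phi$ is $G$-Lipschitz, $\phi(0)-\inf\phi\le GD$, $\|\nabla_v\phi\|\le G$, and $|\partial_j\phi|\le G$ for all $j$.
2. $\nabla_v\phi$ is a multiple of $v$. If $\|v\|\ge1$, it equals $gv/\|v\|$ with $1\le g\le G$.
3. If $\|v\|\le1$ and $y_D=0$, then $\|\nabla_y\phi\|\ge1$.
4. Let $0\le j<D$ and $y_i=0$ for all $i>j$. Then $\partial_i\phi=0$ for all $i>j+1$. If in addition $|y_j|\le1/2$ or $\|v\|\ge2$, then $\partial_{j+1}\phi=0$.

*Proof.* Each $c_j$ depends on at most two adjacent coordinates and is bounded together with its first two derivatives. So the Hessian of $\sum_jc_j$ is tridiagonal with bounded entries.

The $j$th term of $Q$ is supported where $|y_{j-1}|\ge1/2$ and $y_j^2+\dots+y_D^2\le1/16$. These closed sets are pairwise disjoint. Hence $|Q|$, $\|\nabla Q\|$ and $\|\nabla^2Q\|$ are bounded by absolute constants. So are the first two derivatives of $\chi_1(\|v\|)$ and $\sqrt{1+\|v\|^2}$. Choosing $C_0=\sqrt2\,(1+\sup|\chi_1'|\sup_j\sup|c_j|)$, and then $G$ large, proves parts 1 and 2.

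For part 3, let $j$ be the first index with $|y_j|<1$. Then $\partial_jc_j=-\psi(|y_{j-1}|)\Phi'(y_j)\le-1$. If $j<D$, we also have $\partial_jc_{j+1}\le0$. Since $\chi_1(\|v\|)=0$, this gives $\partial_j\phi\le-1$.

For part 4, every $c_i$ with $i>j+1$ vanishes near $y$. Every factor $\chi_0(\cdot)$ has zero derivative in a coordinate that equals zero. Hence $\partial_i\phi=0$ for $i>j+1$, and
$$\partial_{j+1}\phi=-\big(1-\chi_1(\|v\|)\big)\,\psi(|y_j|)\,\Phi'(0).\qquad\square$$

**Lemma 2.** Consider a gadget and a unit vector $e\in E$ orthogonal to every $\zeta$ in (4). Write $v=re+u$ and $s=s_re+s_u$, with $u,s_u\perp e$. Put $F=45Gn$, and let $\kappa>0$ satisfy $(1+\kappa)G\le\bar\sigma/(4n)$. Suppose that every $v\in E$ and every $s\in\partial(H|_E)(v)$ satisfy:

- (i) $s_r\le0$ and $\langle s_u,u\rangle\ge0$;
- (ii) if $s_r\ge-F$, then $\|u\|\le\kappa r$ and $\|s_u\|\le\bar\sigma/(4n)$.

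Then the gadget has a barrier with leak $\rho=36Gn\kappa/\bar\sigma$.

*Proof.* Define
$$m(v)=\max\{\|u\|-\kappa r,0\},\qquad B=18Gn/\bar\sigma,\qquad V(v)=r-Bm(v).$$
Then $V$ is concave, $V(0)=0$ and $V(v)\le\|v\|$.

Since $\pi$ has a zero entry, $\bar\sigma/n\le\|\zeta\|\le\bar\sigma$. For some $s\in\partial(H|_E)(v^+)$, step (4) reads
$$r^+=r-\eta(s_r+b_r)\ge r-G\eta,\qquad u^+=u+\eta(\zeta-b_u-s_u).$$

*Case $s_r\ge-F$.* By (ii), $V(v^+)=r^+$ and
$$\eta\Big(\frac{3\bar\sigma}{4n}-G\Big)\le\|u^+\|+\|u\|\le\kappa r^++\kappa r+m(v)\le2\kappa r^++\kappa G\eta+m(v).$$
Thus $\eta\bar\sigma/(2n)\le2\kappa r^++m(v)$. Multiplying by $B$ gives $9G\eta\le\rho r^++Bm(v)$. Therefore
$$V(v)+8G\eta\le r^++9G\eta-Bm(v)\le(1+\rho)V(v^+).$$

*Case $s_r<-F$.* Now $r^+\ge r+(F-G)\eta\ge r$. By (i), $\|u^+\|^2\le\langle u+\eta(\zeta-b_u),u^+\rangle$, so $\|u^+\|\le\|u\|+2\bar\sigma\eta$. It follows that $m(v^+)\le m(v)+2\bar\sigma\eta$, and
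$$V(v^+)\ge V(v)+(F-G-36Gn)\eta\ge V(v)+8G\eta .$$
When $V(v)\ge0$, this implies (5). $\square$

## B Complexity Analysis for Asyn-ProxSGD

### B.1 Milestone lemmas

The proofs of these lemmas are in Section B.4.

**Lemma 3 (Reduction).** Let $\epsilon^2\le L\Delta/(8G^2)$. Every gadget yields an instance satisfying Assumptions 1–3 for which $\|P(x)\|\ge2\epsilon$ on all of $X_K$ whenever
$$K\le\frac{L\Delta}{12G^2\epsilon^2}\,J .$$
Here $J=1$ in general, and $J=\lceil1/(2\rho)\rceil$ if the gadget has a barrier with leak $\rho$. If $\bar h$ is positively homogeneous, the regularizer of this instance is $2\epsilon\bar h(v)$.

**Lemma 4 (Cone gadget).** There is a gadget whose $\bar h$ is the indicator of a cone defined by $2n$ linear inequalities, with the following property. If $\sigma_N^2\ge4800G^2\epsilon^2$, it has a barrier with leak at most $4800G^2\epsilon^2/\sigma_N^2$.

**Lemma 5 (Norm gadgets).** For sufficiently small $\epsilon$, there is a gadget with $\bar h=\bar\lambda\|\cdot\|_p$ and a barrier whose leak satisfies
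$$\frac1\rho\ge c_{n,p}\,\bar\sigma\cdot\begin{cases}1,&p=1,\\ \bar\sigma,&1<p<2,\\ \bar\lambda^{1/2},&p=2,\\ \min\{\bar\sigma,\bar\lambda\},&2<p\le\infty,\end{cases}$$
where $c_{n,p}>0$ depends only on $n$ and $p$.

The last lemma is stated in the setting of Theorem 3. Put $\gamma=1/(100L)$ and $\eta=\gamma/J$. Stage $t$ consists of the $J$ updates that start from $a_t=x^{tJ}$. Within that stage, write $x_j=x^{tJ+j}$ and
$$\xi_j=\frac1N\sum_{l=1}^N\nabla f_{i(tJ+j,l)}(a_t)-\nabla f(a_t).$$
Let $g_j$ be the averaged gradient actually applied to $x_j$, minus $\xi_j$. Define a comparison sequence by $x_0'=a_t$ and $x'_{j+1}=\operatorname{prox}_{\eta h}(x_j'-\eta g_j)$.

**Lemma 6 (Tracking).** In each case of Theorem 3, the quantity $R_t:=\max_{j\le J}\|x_j-x_j'\|$ satisfies $\mathbb ER_t^2\le18\gamma^2\mathcal E$.

### B.2 Proofs of Theorems 1–3

*Proof of Theorem 3.* Fix a stage $t$ and put $p_t=\|P_\gamma(a_t)\|$. The convex model
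$$\Psi_t(z)=f(a_t)+\langle\nabla f(a_t),z-a_t\rangle+h(z)$$
differs from $\Psi(z)$ by at most $\frac L2\|z-a_t\|^2$ on the domain of $h$. Let $z_0=a_t$ and $z_{j+1}=\operatorname{prox}_{\eta\Psi_t}(z_j)$. Set
$$\hat a_{t+1}=z_J,\qquad\delta_{t+1}=\max_{j\le J}\|x_j-z_j\|,\qquad\hat a_0=x^0,\qquad\delta_0=0.$$

*Descent.* Let $\bar z=a_t-\gamma P_\gamma(a_t)$. Then $P_\gamma(a_t)\in\partial\Psi_t(\bar z)$, and so $\bar z=\operatorname{prox}_{\eta\Psi_t}(\bar z+\eta P_\gamma(a_t))$. Nonexpansiveness gives $\|z_{j+1}-\bar z\|\le\|z_j-\bar z\|+\eta p_t$. Hence
$$\|z_j-a_t\|\le3\gamma p_t\qquad(j\le J).\tag{6}$$

The values $\Psi_t(z_j)$ are nonincreasing, and the standard proximal point inequality states that
$$\Psi_t(z_{j+1})-\Psi_t(\bar z)\le\frac{\|z_j-\bar z\|^2-\|z_{j+1}-\bar z\|^2}{2\eta}.$$
Summing over $j$ gives $\Psi_t(z_J)\le\Psi_t(\bar z)+\gamma p_t^2/2$. Since $\|\hat a_t-a_t\|\le\delta_t$, the subgradient inequality gives $\Psi_t(\hat a_t)\ge\Psi_t(\bar z)+\gamma p_t^2-p_t\delta_t$.

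Combining these bounds with (6) and $p_t\delta_t\le\gamma p_t^2/4+\delta_t^2/\gamma$, we obtain
$$\Psi(\hat a_{t+1})-\Psi(\hat a_t)\le-\frac\gamma2p_t^2+\frac{9L\gamma^2}2p_t^2+p_t\delta_t+\frac L2\delta_t^2\le-\frac\gamma5p_t^2+\frac2\gamma\delta_t^2 .$$
Let $\mathbf p,\boldsymbol\delta,\mathbf R$ be the vectors with entries $p_t,\delta_{t+1},R_t$ for $0\le t<K/J$. Telescoping yields
$$\|\mathbf p\|^2\le5\Delta/\gamma+10\|\boldsymbol\delta\|^2/\gamma^2.\tag{7}$$

*Staleness.* Let $M_t=\max_{j\le J}\|x_j-a_t\|$ and $M_{-1}=0$. By (6), $M_t\le3\gamma p_t+\delta_{t+1}$.

Because $T\le J$, every gradient used in stage $t$ is read within distance $M_t+2M_{t-1}$ of $a_t$. Thus $\|g_j-\nabla f(a_t)\|\le L(M_t+2M_{t-1})$. Comparing $x_j'$ with $z_j$ by nonexpansiveness gives
$$\delta_{t+1}\le R_t+\gamma L(M_t+2M_{t-1}).$$
Therefore $\|\boldsymbol\delta\|\le\|\mathbf R\|+0.03\,(3\gamma\|\mathbf p\|+\|\boldsymbol\delta\|)$, which implies $\|\boldsymbol\delta\|\le2\|\mathbf R\|+0.1\gamma\|\mathbf p\|$. Substituting into (7), we get
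$$\|\mathbf p\|^2\le7\Delta/\gamma+100\|\mathbf R\|^2/\gamma^2 .$$

Finally, $P_\gamma$ is $(3/\gamma)$-Lipschitz. So each iterate of stage $t$ satisfies
$$\|P(x_j)\|\le\|P_\gamma(x_j)\|\le10p_t+3\delta_{t+1}/\gamma .$$
Squaring, averaging over all iterates and applying Lemma 6 completes the proof. $\square$

*Proof of Theorem 1.* Take $c=1/(8G^2)$ and apply Lemma 3 to the gadget of Lemma 4. If $\sigma_N^2<4800G^2\epsilon^2$, use $J=1$. Otherwise $J\ge\max\{1,\sigma_N^2/(9600G^2\epsilon^2)\}$. In both cases $J=\Omega(1+\sigma_N^2/\epsilon^2)$, which is the lower bound.

For the upper bound, apply Theorem 3(a) with $T=0$, the least $J$ for which $\mathcal E\le\epsilon^2/(2C)$, and $K=J\lceil2CL\Delta/\epsilon^2\rceil$. Some iterate of some realization is then $\epsilon$-stationary, and it lies in $X_K$. $\square$

*Proof of Theorem 2.* Lemmas 3 and 5 give the lower bounds.

For the upper bounds, choose $J$ and $K$ as in the preceding proof. For small $\epsilon$:

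- If $p=1$, case (b) gives $J=O(\nu/\epsilon)$.
- If $p=2$, case (c) gives $J=O(\nu\sqrt\lambda\,\epsilon^{-3/2})$.
- For every $p$, case (a) gives $J=O(\sigma^2/\epsilon^2)$.
- If $p>2$, then $h$ is $\lambda$-Lipschitz, and case (d) also gives $J=O(\lambda\nu/\epsilon^2)$. $\square$

### B.3 Proof of Corollary 1

The lower bounds follow by solving those of Theorems 1 and 2 for $\epsilon$. For $h=0$, use Lemma 3 with $\bar h=0$, $q=0$, $E=\mathbb R^n$ and $J=1$.

For the last three upper bounds, use Theorem 3 with $J=\lceil K^{1/3}\rceil$, $\lceil K^{3/7}\rceil$ and $\lceil K^{1/2}\rceil$ respectively, and discard an incomplete final stage.

For $h=0$, let each group of $n$ consecutive updates read the same iterate, in cyclic sample order and with $\eta=1/(nL)$. Each sample is then used $N$ times per group. So each group performs one gradient descent step of size $1/L$, which gives the rate $O(nL\Delta/K)$. $\square$

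### B.4 Proof of milestone lemmas

*Proof of Lemma 3.* Let $D=\lfloor L\Delta/(4G^2\epsilon^2)\rfloor\ge2$ and $\ell=2G\epsilon/L$. Define
$$f_i(x)=2\epsilon\ell\,\bar f_i(x/\ell),\qquad h(x)=2\epsilon\ell\,\bar h(v/\ell).$$
By Lemma 1, each $\nabla f_i$ is $L$-Lipschitz. The variance is $\sigma^2(1-1/n)$. The normalized objective is $\phi+H$ with $H\ge0=H(0)$, so the initial gap is at most $2\epsilon\ell GD\le\Delta$.

Under this scaling, reachable sets correspond to each other, and $P(x)=2\epsilon\bar P(x/\ell)$. Here $\bar P$ is the gradient mapping of the normalized instance with parameter $1/G$. Also, $D-1\ge L\Delta/(12G^2\epsilon^2)$. It therefore suffices to prove two claims about the normalized instance.

*Claim 1: if $y_D=0$, then $\|\bar P(v,y)\|\ge1$.*

The $y$-part of $\bar P$ is $\nabla_y\phi$, so Lemma 1(3) settles the case $\|v\|\le1$. The $v$-part is $G(v-v')$, where $v'=\operatorname{prox}_{H/G}(v-\nabla_v\phi/G)$. This proximal map is nonexpansive and fixes $0$. If $\|v\|\ge1$, Lemma 1(2) therefore gives $\|v'\|\le\|v\|-1/G$, and the claim follows.

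*Claim 2: $y_D=0$ on $X_{(D-1)J}$.*

For $J=1$, Lemma 1(4) shows by induction that $y_i=0$ on $X_k$ for all $i>k$. Now suppose that $V$ is a barrier. For $a>0$ and $j\ge1$, define
$$Z(j,a)=\big\{(v,y):\ v\in E,\ \ |y_j|\le aV(v),\ \ y_i=0\text{ for all }i>j\big\}.$$
This set is convex, and $V\ge0$ on it. It increases with $a$, and it is contained in $Z(j+1,1/8)$ when $j<D$.

Let $j<D$ and $1/8\le a\le1/4$, and assume $X_k\subseteq Z(j,a)$. Every point of $X_k$ then has $|y_j|\le\|v\|/4$, so it satisfies $|y_j|\le1/2$ or $\|v\|\ge2$. By Lemma 1(4), a step (3) keeps $y_i=0$ for all $i>j$. By (5), it also satisfies
$$|y_j^+|\le aV(v)+G\eta\le a\big(V(v)+8G\eta\big)\le a(1+\rho)V(v^+).$$
Taking the convex hull gives $X_{k+1}\subseteq Z(j,a(1+\rho))$.

Since $(1+\rho)^{J-1}\le e^{1/2}<2$, this implication can be applied $J$ times starting from $a=1/8$. Hence $X_k\subseteq Z(j,1/8)$ implies
$$X_{k+J}\subseteq Z\big(j,(1+\rho)^J/8\big)\subseteq Z(j+1,1/8).$$
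We have $X_0\subseteq Z(1,1/8)$. By induction, $X_{(D-1)J}\subseteq Z(D-1,(1+\rho)^J/8)$, and $y_D=0$ on that set. $\square$

*Proof of Lemma 4.* Let $E=\mathbb R\times\mathbb R^n$, $v=(r,u)$, $Uu=(0,u)$ and $q=0$. Put $\delta=1-N/n$ and $\theta=10G/(\delta\bar\sigma)$. Let $\bar h$ be the indicator of the cone
$$\mathcal K=\{(r,u):\ |u_i|\le\theta r\text{ for all }i\}.$$
(If $\sigma=0$, no barrier is claimed, and any $\theta>0$ will do.)

Let $t=\theta^2\min\{N,n-N\}$. We have $\min\{N,n-N\}\le2N\delta$ and $\sigma_N^2\le2\delta\sigma^2/N$. Therefore
$$t\le1600G^2\epsilon^2/\sigma_N^2\le1/3 .$$

Given a step (4), choose a set $S$ of exactly $N$ indices that contains the support of $\pi$. Let $z=(1,\theta\mathbf 1_S)$ if $N\le n/2$, and $z=(1,-\theta\mathbf 1_{S^c})$ otherwise. In both cases,
$$z\in\mathcal K,\qquad\|z\|\le2,\qquad\langle z,\zeta\rangle=\theta\bar\sigma\delta=10G,$$
and $|\langle z,v\rangle-r|\le tr$ for every $v\in\mathcal K$.

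Projection onto a closed convex cone does not decrease the inner product with an element of that cone. So for $v\in\mathcal K$,
$$(1+t)r^+\ge\langle z,v^+\rangle\ge\langle z,v+\eta(\zeta-b)\rangle\ge(1-t)r+8G\eta .$$
Since $(1+t)/(1-t)\le1+3t$, the function equal to $r$ on $\mathcal K$ and to $-\infty$ elsewhere is a barrier with leak $3t$. $\square$

*Proof of Lemma 5.* We verify the hypotheses of Lemma 2. As $\epsilon\to0$, the number $F$ stays fixed, while $\bar\sigma$ and $\bar\lambda$ grow like $1/\epsilon$.

*The case $p=1$.* Let $E=\mathbb R^n$, let $U$ be the identity, and put $q=\bar\lambda\mathbf 1$ and $e=\mathbf 1/\sqrt n$. A subgradient of $H$ has the form $s=\bar\lambda(z-\mathbf 1)$, where $z_i$ is a subgradient of $|\cdot|$ at $v_i$. Then $s_r=-\|s\|_1/\sqrt n\le0$, and
$$\langle s_u,u\rangle=\frac{\bar\lambda}{2n}\sum_{i,j}(z_i-z_j)(v_i-v_j)\ge0 .$$
This proves (i).

If $s_r\ge-F$, then $\|s\|_1\le\sqrt nF$. For small $\epsilon$, this is less than both $\bar\sigma/(4n)$ and $2\bar\lambda$. The second bound rules out $v_i<0$, so $\|u\|\le\|v\|_1=\sqrt n\,r$. Thus Lemma 2 applies with $\kappa=\sqrt n$.

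*The case $1<p\le\infty$.* Let $p'$ be the conjugate exponent. For positive integers $M_0$ and $M_1$, let $E$ consist of the vectors made of $M_0$ copies of $r/\sqrt{M_0}$ and $M_1$ copies of $u/\sqrt{M_1}$, where $r\in\mathbb R$ and $u\in\mathbb R^n$. Then $(r,u)$ are orthonormal coordinates on $E$, and on $E$
$$\bar h=\|(\alpha r,\beta u)\|_p,\qquad\alpha=\bar\lambda M_0^{1/p-1/2},\qquad\beta=\bar\lambda M_1^{1/p-1/2}.$$

In these coordinates, take $e=(1,0)$, $Uu=(0,u)$ and $q=\alpha e$. In the ambient space $\|q\|_{p'}=\bar\lambda$, so $H\ge0$ by Hölder's inequality. Permuting the copies preserves $H$, and $E$ is the fixed subspace of these permutations. So the proximal maps preserve $E$, and we have a gadget.

A subgradient of $H|_E$ has the form $s=(\alpha(z_0-1),\beta z)$, where $(z_0,z)$ is a subgradient of $\|\cdot\|_p$ at $(\alpha r,\beta u)$. It satisfies $|z_0|^{p'}+\|z\|_{p'}^{p'}\le1$ and $z_iu_i\ge0$ for all $i\ge1$. This proves (i).

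For (ii), define
$$t=F/\alpha,\qquad w=\beta t^{1/p'},\qquad w_*=\bar\sigma/(8n^{3/2}),$$
and suppose for now that
$$t\le1/(2p')\qquad\text{and}\qquad w\le w_*.\tag{8}$$
If $s_r\ge-F$, then $z_0\ge1-t$. Hence $z_0^{p'}\ge1-p't\ge1/2$ and $\|z\|_{p'}^{p'}\le p't$. Since $(p')^{1/p'}\le2$, we get $\|s_u\|\le2\sqrt n\,w\le\bar\sigma/(4n)$.

To bound $u$, we may assume $v\ne0$. Then $z_0>0$ forces $r>0$. If $p<\infty$, the formula for the gradient of $\|\cdot\|_p$ gives
$$\Big(\frac{\beta\|u\|_p}{\alpha r}\Big)^p=\frac{\|z\|_{p'}^{p'}}{z_0^{p'}}\le2p't .$$
If $p=\infty$, then $z_0>0$ gives $\beta\|u\|_\infty\le\alpha r$. In both cases (ii) holds with
$$\kappa=\sqrt n\,(2p't)^{1/p}\,\frac\alpha\beta=\sqrt n\,(2p')^{1/p}\,\frac Fw .$$
Lemma 2 then gives $1/\rho\ge c_{n,p}\,\bar\sigma w$, provided its condition on $\kappa$ holds.

It remains to choose $M_0$ and $M_1$. For $M_0=M_1=1$ we have $t=F/\bar\lambda$ and $w=F^{1/p'}\bar\lambda^{1/p}$, so (8) holds for small $\epsilon$.

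- If $p=2$, keep this choice. Then $w=(F\bar\lambda)^{1/2}$.
- If $p<2$, increase $M_1$. This leaves $t$ fixed and makes $w$ grow without bound, by a factor of at most $2$ per increment. The largest $M_1$ satisfying (8) gives $w\ge w_*/2$.
- If $p>2$, increase $M_0$. Both $t$ and $w=\bar\lambda t^{1/p'}$ grow without bound, by a factor of at most $2$ per increment. The largest $M_0$ satisfying (8) gives $w\ge w_*/2$ or $t\ge1/(4p')$. Hence $w\ge\min\{w_*/2,\ \bar\lambda/(4p')\}$.

In all three cases $w\to\infty$ as $\epsilon\to0$. So $\kappa\to0$, and $(1+\kappa)G\le\bar\sigma/(4n)$ holds for small $\epsilon$. $\square$

*Proof of Lemma 6.* Put $u_j=x_j-x_j'$.

*Random batches.* Condition on the history before the stage. The $\xi_j$ are independent, have mean zero and satisfy $\mathbb E\|\xi_j\|^2\le\sigma_N^2$. The vector $u_j$ depends only on earlier batches. Nonexpansiveness gives $\|u_{j+1}\|\le\|u_j-\eta\xi_j\|$, so
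$$\|u_j\|^2\le Y_j+\eta^2\sum_{l<J}\|\xi_l\|^2,\qquad Y_j=-2\eta\sum_{l<j}\langle u_l,\xi_l\rangle .$$
The process $Y$ is a martingale. With $\Sigma=J\eta^2\sigma_N^2=\gamma^2\sigma_N^2/J$, we get $\mathbb E\|u_j\|^2\le\Sigma$ and then $\mathbb EY_J^2\le4\Sigma^2$. Doob's inequality gives $\mathbb E\max_j|Y_j|\le4\Sigma$. Thus $\mathbb ER_t^2\le5\Sigma$, which proves case (a).

*Epoch orders.* Let $W_j=\eta\sum_{l<j}\xi_l$. Complete permutations contribute zero to this sum. So $W_j$ is $\eta/N$ times a combination of the vectors $\nabla f_i(a_t)-\nabla f(a_t)$ with coefficients in $\{-1,0,1\}$. On any block $I$ of coordinates,
$$\|(W_j)_I\|\le\omega_I:=\frac\eta N\sum_i\big\|(\nabla f_i(a_t)-\nabla f(a_t))_I\big\| .$$
By Cauchy–Schwarz, $\sum_I\omega_I^2\le(\eta\nu)^2$ for every partition into blocks.

Work in one block on which $h$ separates, and drop the subscript $I$. Put $\varepsilon_j=u_j+W_j$. Then $\varepsilon_0=0$ and $\varepsilon_{j+1}=\varepsilon_j-\eta(s-s')$, with $s\in\partial h(x_{j+1})$ and $s'\in\partial h(x'_{j+1})$. Consequently,
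$$\|\varepsilon_{j+1}\|\big(\|\varepsilon_{j+1}\|-\|\varepsilon_j\|\big)\le-\eta\,\langle s-s',\,u_{j+1}+W_{j+1}\rangle.\tag{9}$$

In case (b), the blocks are single coordinates. If $|\varepsilon_{j+1}|>\omega$, then $u_{j+1}$ and $\varepsilon_{j+1}$ have the same strict sign. By monotonicity of $\partial h$, the right side of (9) is then nonpositive. Induction gives $|\varepsilon_j|\le\omega$, and hence $|u_j|\le2\omega$. Summing squares over the coordinates gives $R_t\le2\eta\nu$.

In case (c), write $s=\lambda z$ and $s'=\lambda z'$, where $z$ and $z'$ are subgradients of the Euclidean norm. We have
$$\langle z-z',x_{j+1}\rangle=\|x_{j+1}\|\,(1-\langle z,z'\rangle)\ge\tfrac12\|x_{j+1}\|\,\|z-z'\|^2 ,$$
and the symmetric inequality for $x'_{j+1}$. Adding them gives $\langle z-z',u_{j+1}\rangle\ge\frac12\|u_{j+1}\|\,\|z-z'\|^2$.

Suppose that $\|\varepsilon_{j+1}\|>2\omega$. Then $\|u_{j+1}\|\ge\|\varepsilon_{j+1}\|/2$. Maximizing over $\|z-z'\|$ bounds the right side of (9) by
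$$\frac{\eta\lambda\omega^2}{2\|u_{j+1}\|}\le\frac{\eta\lambda\omega^2}{\|\varepsilon_{j+1}\|}.$$
By convexity of the cube, $\|\varepsilon_{j+1}\|^3-\|\varepsilon_j\|^3\le3\eta\lambda\omega^2$. It follows that $\|\varepsilon_j\|^3\le8\omega^3+3\gamma\lambda\omega^2$ for all $j\le J$, and so
$$\|u_j\|\le3\omega+(3\gamma\lambda\omega^2)^{1/3}.$$
Treat the unpenalized coordinates as a block with $\lambda_I=0$. Minkowski's and Hölder's inequalities over the blocks then give $R_t\le3\eta\nu+(3\gamma\lambda\eta^2\nu^2)^{1/3}$.

In case (d), use a single block. Monotonicity and $\|s-s'\|\le2\lambda$ bound the right side of (9) by $2\eta\lambda\omega$. Hence $\|\varepsilon_{j+1}\|^2-\|\varepsilon_j\|^2\le4\eta\lambda\omega$, and $R_t\le\eta\nu+2\sqrt{\gamma\lambda\eta\nu}$.

Substituting $\eta=\gamma/J$ and squaring proves the lemma in each case. $\square$
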